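# Thompson Sampling on a Continuum of Arms Adapts to the Near-Optimality Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling when the arms form a continuum and the prior is an arbitrary distribution over smooth reward functions. Algorithms built for such problems refine a discretization around promising arms, so their regret depends only on the size of the near-optimal set. We show that Thompson sampling obtains the same benefit without modification. If the near-optimality dimension is $z$ and rewards arrive after $L$ rounds, its Bayesian regret over $T\ge L$ rounds is $O(T^{(z+1)/(z+2)}+L)$. No algorithm can improve this guarantee by more than a constant factor. A special case closes the polynomial gap left by Grant and Leslie (2020) for smoother-than-Lipschitz rewards. We also bound the regret in each individual round. That bound has an extra logarithm, which we prove is necessary when $z>0$. The proofs extend the inverse propensity argument of Qin and Russo (2022) from finitely many Gaussian arms to local linear models with arbitrary priors.

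## 1 Introduction

Many experiments tune a continuous quantity, such as a price, a dose, or the weights in a ranking formula. The experimenter can try few of the possible settings and must rely on smoothness to learn about the rest. Efficient algorithms *zoom*: they measure clearly inferior regions coarsely and save fine resolution for regions that may contain the optimum. Their regret is governed by the near-optimality dimension, which is often far below the dimension of the arm space.

Consider a retailer who tunes a discount and a free-shipping threshold. Past campaigns provide a prior over the profit surface. It may be multimodal, and it may encode shape constraints. Profit from each order is known only after the return window closes. Thompson sampling (TS) is a natural choice here: draw a surface from the posterior and offer its maximizer.

TS has no explicit rule for zooming, and it makes no adjustment for outstanding measurements. It was not known whether it matches zooming algorithms under a general prior. Even the worst case was unsettled. For reward functions on $[0,1]$ with $M$ Lipschitz derivatives, Grant and Leslie (2020) proved an upper bound for TS and a lower bound for all algorithms of respective orders
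$$T^{\frac{2M^2+11M+10}{4M^2+14M+12}}\qquad\text{and}\qquad T^{\frac{M+2}{2M+3}}.$$
At $M=1$ these are $T^{23/30}$ and $T^{3/5}$. This paper resolves both questions.

### 1.1 An overview of the paper

#### 1.1.1 The model

A reward function $f$ is drawn from a prior. We assume only that $f$ is locally well approximated by a low-dimensional linear model and that rewards have bounded second moments. This covers Lipschitz functions on any compact metric space and Hölder functions of any order. Each reward is observed $L$ rounds after the arm is played.

#### 1.1.2 Theoretical results

**Theorem (informal).** *Take any prior over Hölder functions with near-optimality dimension $z$, and let $\Delta_t$ be the regret of TS in round $t$. Then*
$$\sum_{t=1}^T\mathbb E[\Delta_t]=O\!\left(T^{\frac{z+1}{z+2}}+L\right)\qquad\text{and}\qquad \mathbb E[\Delta_t]=O\!\left(\Big(\frac{\log t}{t}\Big)^{\frac1{z+2}}+e^{-t/L}\right).$$
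*The first bound is optimal among all algorithms. When $z>0$, the logarithm in the second cannot be removed.*

The full results do not require a common value of $z$. Each function contributes its own difficulty, weighted by its prior probability.

#### 1.1.3 The role of inverse propensity weights

Qin and Russo (2022) study finitely many arms under a Gaussian prior and nonstationary contexts. Their central observation is that TS satisfies $\mathbb E[\mathbf 1(I^*=i)/p_{t,i}]=1$, where $I^*$ is the optimal arm and $p_{t,i}$ is the probability of playing arm $i$. The optimal arm is therefore measured often, however stale the posterior may be.

We need three further steps to use this on a continuum.

1. We apply a matrix form of the identity within a small region of arms.
2. We show that, up to approximation error, the regret of TS *equals* the selection bias of an inverse propensity weighted estimator. This replaces the Gaussian posterior formulas.
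3. We choose the regions using a sample from an earlier posterior. The approximation error is then a small fraction of the earlier regret, which gives a contraction.

### 1.2 Connections to the literature

**Algorithms that zoom.** Kleinberg, Slivkins and Upfal (2008) and Bubeck et al. (2011) obtained regret $\tilde O(T^{(z+1)/(z+2)})$ for Lipschitz problems. Slivkins (2014) gave bounds in terms of covering numbers at every scale, which our complexity measure follows. Locatelli and Carpentier (2018) studied the limits of adaptation, and Liu, Wang and Singh (2021) treated higher smoothness with local polynomials. Kang, Hsieh and Lee (2023) placed Gaussian randomization inside the zooming algorithm. These are frequentist guarantees for algorithms that manage a discretization. Ours are Bayesian guarantees for exact posterior sampling.

**Thompson sampling with many arms.** Russo and Van Roy (2014, 2016) introduced the eluder-dimension and information-theoretic analyses. Grant and Leslie (2020) extended the first to smooth functions. Dong and Van Roy (2018) and Gouverneur et al. (2025) extended the second to large arm sets. These bounds do not exploit the geometry of the near-optimal set.

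For smooth Gaussian process priors, Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026a) do exploit curvature at the maximizer, the last of them for TS. Their arguments depend on Gaussianity. For finitely many arms, Bubeck and Liu (2013) and Lattimore and Szepesvári (2019) removed logarithmic factors. We borrow the square-root potential of the latter paper.

**Delayed rewards.** Kandasamy et al. (2018) and Takeno and Iwazaki (2026b) analyze parallel TS under Gaussian process priors. Wu and Wager (2022) treat finitely many arms with random delays. We know of no earlier delay guarantee for TS under general nonparametric priors.

**Inverse propensities.** Qin and Russo (2022) is the closest work in technique, and it also gives bounds for individual rounds. Related inverse probabilities appear in Agrawal and Goyal (2013) and Liu and Li (2016). Our estimator is a local version of the one used by Dani, Hayes and Kakade (2007). We bound its selection bias in the manner of Russo and Zou (2019), with a supermartingale of the type studied by Bercu and Touati (2008).

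## 2 Formal problem formulation

**Mathematical notation.** We write $G^+$ for the pseudoinverse, $\preceq$ for the positive semidefinite order, $\|v\|_G^2=v^\top Gv$, and $x_+=\max\{x,0\}$. All spaces are standard Borel, and all functions and selections are assumed measurable.

**The model.** A parameter $\theta$ is drawn from a prior. It determines a reward distribution for each arm $x\in\mathcal X$, the mean reward function $f:\mathcal X\to[0,1]$, and a maximizer $X^*$ of $f$. In round $t$ the decision-maker plays $X_t$. Given $\theta$, $X_t$ and the past, the reward $R_t$ is drawn from the distribution of arm $X_t$. We assume
$$\mathbb E[R_t^2\mid\theta,X_t]\le1. \tag{1}$$
Any problem with bounded means and bounded noise variance has this form after shifting and rescaling.

**The algorithm.** Let $\mathcal F_s=\sigma(X_u,R_u:u\le s)$, which is trivial for $s\le0$, and let $\pi_s=\mathbb P(X^*\in\cdot\mid\mathcal F_s)$. Fix an integer delay $L\ge1$. Given $(\theta,\mathcal F_{t-1})$, TS draws
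$$X_t\sim\pi_{t-L}.$$
The case $L=1$ is ordinary TS. We write $\Delta_f(x)=\max f-f(x)$ and $\Delta_t=\Delta_f(X_t)$.

**Assumption 1 (Local linear structure).** There are an integer $m\ge1$, a number $B\ge1$, and finite partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal X$ with the following property. Each cell of $\mathcal P_j$ has a fixed feature map $\phi$ with values in $[-1,1]^m$ and a coefficient vector $w=w(\theta)$ such that, almost surely,
$$\|w\|_1\le B\qquad\text{and}\qquad|f(x)-\phi(x)^\top w|\le2^{-j}\quad\text{for all $x$ in the cell.}$$

**Example 1 (Lipschitz rewards).** Let $f$ be 1-Lipschitz on a compact metric space. For $j\ge1$, take the Voronoi cells of a maximal $2^{-j}$-separated set, with $\phi=1$. Assumption 1 holds with $m=B=1$.

**Example 2 (Hölder rewards).** Fix $\beta,\Lambda>0$ and put $b=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,\Lambda)$ consists of the functions $f:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,b$ are bounded by $\Lambda$, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant $\Lambda$.

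For $j\ge1$, take congruent cubes of side $1/\lceil C_02^{j/\beta}\rceil$. Let $\phi$ list the monomials of degree at most $b$, centered in the cube. By Taylor's theorem, Assumption 1 holds with $C_0,m,B$ depending only on $(\beta,d,\Lambda)$.

A function $f\in\mathcal H(\beta,\Lambda)$ has *near-optimality dimension* $z\ge0$ with multiplier $c\ge1$ if, for every $r\in(0,1]$, the set $\{\Delta_f\le r\}$ can be covered by $cr^{-z}$ cubes of side $r^{1/\beta}$.

### 2.1 Remarks on interpretation

**Remark 1 (Typical dimensions).** Every $f\in\mathcal H(\beta,\Lambda)$ satisfies the definition with $z=d/\beta$ and $c=2^d$. If $\beta\ge2$ and $\Delta_f$ grows at least quadratically away from a finite set of maximizers, then $z=0$ for every $d$.

**Remark 2 (Terminology).** Like Bubeck et al. (2011), we cover the whole set $\{\Delta_f\le r\}$. The zooming dimension of Kleinberg et al. (2008) covers only the shell $\{r/2<\Delta_f\le r\}$ and can be smaller, for instance when $f$ has a plateau of maximizers. We make no claim about that variant.

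**Remark 3 (The partitions belong to the analysis).** TS never uses the partitions or the features. The bounds below hold simultaneously for every structure satisfying Assumption 1.

## 3 Main results

### 3.1 Warmup: Hölder rewards

**Corollary 1.** *Suppose that almost surely $f\in\mathcal H(\beta,\Lambda)$ has near-optimality dimension $z$ with multiplier $c$, where $z$ and $c$ may depend on $f$. There is a constant $C=C(\beta,d,\Lambda)$ such that TS satisfies*
$$\sum_{t=1}^T\mathbb E[\Delta_t]\le C\left(L+\mathbb E\Big[c^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}}\Big]\right)$$
*and, for every $t\ge2L$,*
$$\mathbb E[\Delta_t]\le C\,\mathbb E\left[\Big(\frac{c\log t}{t}\Big)^{\frac1{z+2}}\right]+8^{-\lfloor (t-L)/(2L)\rfloor}.$$

Taking $z=d/\beta$ gives regret $O(T^{(\beta+d)/(2\beta+d)}+L)$ for every prior on $\mathcal H(\beta,\Lambda)$. With $d=L=1$ and $\beta=M+1$, this is $O(T^{(M+2)/(2M+3)})$, the order of the lower bound of Grant and Leslie.

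### 3.2 General result

Count the near-optimal cells at level $j$ by
$$N_j(f)=\#\Big\{Q\in\mathcal P_j:\ \inf_Q\Delta_f\le144\,m\,2^{-j}\Big\}.$$
For real $n>0$, define the *attainable accuracy*
$$\varepsilon_f(n)=\min_{J\ge0}\Big\{2^{-J}+\frac1n\sum_{j=0}^J2^jN_j(f)\Big\},\qquad\varepsilon(n)=\mathbb E[\varepsilon_f(n)]. \tag{2}$$
Resolving a level-$j$ cell takes about $4^j$ measurements, each of which costs about $2^{-j}$. So the expression in braces describes the average regret of resolving levels $0,\dots,J$ and then stopping. Throughout, $\ell_n=\log(3Bn)$.

**Theorem 1 (Regret in each round).** *Under Assumption 1, for every prior and every $t>L$,*
$$\mathbb E[\Delta_t]\le48\,m\;\varepsilon\!\left(\frac{t-L}{\ell_{t-L}}\right)+8^{-\lfloor(t-L)/(2L)\rfloor}.$$

**Theorem 2 (Cumulative regret).** *Under Assumption 1, for every prior and every $T$,*
$$\sum_{t=1}^T\mathbb E[\Delta_t]\le11L+\sum_{t=1}^T\left(492\,m+\frac{64(L-1)\log^2(9Bt)}{t}\right)\varepsilon(t).$$

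We have not optimized the constants.

### 3.3 Decay rate of attainable accuracy

**Lemma 1.**

1. *The function $\varepsilon_f(n)$ is nonincreasing and $n\varepsilon_f(n)$ is nondecreasing.*
2. *If $N_j(f)\le c2^{zj}$ for all $j$, with $z\ge0$, then $\varepsilon_f(n)\le4(c/n)^{1/(z+2)}$ for all $n\ge1$.*
3. *For every $f$, $\ \sum_{t\le T}\varepsilon_f(t)\le T\,\varepsilon_f\big(T/(1+\log T)\big)$.*

Appendix C proves this lemma and deduces Corollary 1.

### 3.4 Discussion of the main results

**Each instance contributes its own difficulty.** The minimum in (2) sits inside the expectation. Hard instances in the prior therefore enter the bound only in proportion to their probability.

**Comparison with zooming algorithms.** In Example 1, $N_j(f)$ is at most the $2^{-j}$-packing number of $\{\Delta_f\le145\cdot2^{-j}\}$. The right side of Lemma 1(3) then has the form of the classical instance-dependent guarantee. Theorem 2 involves the smaller left side, which has no logarithm when the packing numbers grow polynomially. No doubling condition on the metric is needed.

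**Delay has an additive cost.** If $\varepsilon(t)$ decays polynomially, the delay terms in Theorem 2 sum to $O(L)$ uniformly in $T$. The delay does not multiply the growing number of cells.

### 3.5 Analysis

Define $\rho_s=\mathbb E\int\Delta_f\,d\pi_s$, so that $\mathbb E[\Delta_t]=\rho_{t-L}$ and $0\le\rho_s\le1$.

**TS measures the neighborhood of the optimal arm.** With $m=1$ and $\psi$ the indicator of an arm, the next statement is Proposition 2 of Qin and Russo (2022).

**Proposition 1 (Matrix inverse propensities).** *Let $\psi:\mathcal X\to\mathbb R^m$ be bounded and put $G=\int\psi\psi^\top d\pi_u$. Almost surely, $\psi(X^*)$ lies in the range of $G$ and*
$$\mathbb E\big[\psi(X^*)^\top G^+\psi(X^*)\mid\mathcal F_u\big]\le m.$$
*Both claims also hold with $X^*$ replaced by a draw from $\pi_s$, for any $s\ge u$.*

*Proof.* We have $\mathbb E[\psi(X^*)\psi(X^*)^\top\mid\mathcal F_u]=G$. The projection of $\psi(X^*)$ onto the kernel of $G$ thus has second moment zero, and the displayed expectation is $\operatorname{tr}(G^+G)\le m$. A draw from $\pi_s$ has the same law as $X^*$ given $\mathcal F_s$, and hence also given $\mathcal F_u$. ∎

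Now fix an integer $a\ge0$ and condition on $\mathcal F_a$, writing $\mathbb E_a$ for the resulting expectation. A *piece* with tolerance $r=2^{-j}$ is a subset $Q$ of a cell of $\mathcal P_j$ that is nonrandom under this conditioning. It inherits $\phi$ and $w$ from the cell, and we set $\phi=0$ outside $Q$. Define
$$p=\pi_a(Q),\qquad\mathrm{Reg}_s(Q)=\mathbb E_a\Big[f(X^*)\mathbf 1_Q(X^*)-\int_Qf\,d\pi_s\Big].$$
For $s\ge a$ we have $\mathbb E_a[\pi_s(Q)]=p$ and $\mathrm{Reg}_s(Q)\le p$. Summing $\mathrm{Reg}_s(Q)$ over a partition of $\mathcal X$ gives $\mathbb E_a\int\Delta_f\,d\pi_s$.

**Regret is a selection bias.** Any estimator of $f$ has the same mean at $X^*$ as at a posterior draw. An inverse propensity weighted estimator is nearly unbiased at $X^*$. Regret is therefore the amount by which it overestimates $f$ at the posterior draw.

**Proposition 2.** *For every piece, every integer $n\ge1$ and every $s\ge a+L+n-1$,*
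$$\mathrm{Reg}_s(Q)\le9m\,rp+\frac{2m\ell_n}{rn}.$$

*Proof.* If $p<1/n$ or $r<1/n$, the claim follows from $\mathrm{Reg}_s(Q)\le p$. Assume $p,r\ge1/n$.

Round each coordinate of $\phi$ toward zero to a multiple of $r/B$, and call the result $\psi$. This map vanishes outside $Q$ and takes at most $(3B/r)^m$ values. It satisfies $|f-\psi^\top w|\le2r$ on $Q$.

Let $u$ range over the $n$ rounds $a+L,\dots,a+L+n-1$. For $v\in\mathbb R^m$, put
$$G_u=\int\psi\psi^\top d\pi_{u-L},\qquad Z_u(v)=v^\top G_u^+\psi(X_u)R_u,\qquad\bar Z_u(v)=\mathbb E[Z_u(v)\mid\theta,\mathcal F_{u-1}].$$
Also put $\omega_u(x)=\psi(x)^\top G_u^+\psi(x)$. By (1),
$$\mathbb E[Z_u(v)^2\mid\theta,\mathcal F_{u-1}]\le v^\top G_u^+v. \tag{3}$$
Define
$$\hat f(x)=\frac1n\sum_uZ_u(\psi(x)),\qquad\bar f(x)=\frac1n\sum_u\bar Z_u(\psi(x)),\qquad M(v)=\sum_u\big(Z_u(v)-\bar Z_u(v)\big).$$

*Step 1: an identity.* Draw $Y\sim\pi_s$, independently of $\theta$ given $\mathcal F_s$. By (3) and Proposition 1, $\hat f(X^*)$ is square integrable. Since $X^*$ is a function of $\theta$, we have $\mathbb E_a\bar f(X^*)=\mathbb E_a\hat f(X^*)$. Since $\hat f$ is $\mathcal F_s$-measurable, we have $\mathbb E_a\hat f(X^*)=\mathbb E_a\hat f(Y)$. Hence
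$$\mathrm{Reg}_s(Q)=\mathbb E_a\big[(f\mathbf 1_Q-\bar f)(X^*)\big]-\mathbb E_a\big[(f\mathbf 1_Q-\bar f)(Y)\big]+\frac1n\mathbb E_a\big[M(\psi(Y))\big]. \tag{4}$$

*Step 2: approximation error.* If $x\in Q$ and $\psi(x)$ lies in the range of $G_u$, then
$$\bar Z_u(\psi(x))=\psi(x)^\top w+\int_Q\psi(x)^\top G_u^+\psi(y)\,\big(f(y)-\psi(y)^\top w\big)\,\pi_{u-L}(dy).$$
By Cauchy–Schwarz, this differs from $f(x)$ by at most $2r\big(1+\sqrt{\pi_{u-L}(Q)\,\omega_u(x)}\big)$. Let $X$ be either $X^*$ or $Y$. Proposition 1 supplies the range condition, and it gives
$$\mathbb E_a\Big[\mathbf 1_Q(X)\sqrt{\pi_{u-L}(Q)\,\omega_u(X)}\Big]\le\sqrt p\,\sqrt{\mathbb E_a[\pi_{u-L}(Q)\,\omega_u(X)]}\le\sqrt m\,p.$$
So each of the first two terms in (4) is at most $2(1+\sqrt m)rp\le4m\,rp$ in absolute value.

*Step 3: selection bias.* Let $V(v)=\sum_u\big(Z_u(v)^2+v^\top G_u^+v\big)$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. With (3), it gives, for $\gamma>0$,
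$$\mathbb E\big[e^{\gamma Z_u(v)-\gamma^2Z_u(v)^2/2}\mid\theta,\mathcal F_{u-1}\big]\le e^{\gamma\bar Z_u(v)+\gamma^2v^\top G_u^+v/2}.$$
Iterating, $\mathbb E_a\exp\{\gamma M(v)-\gamma^2V(v)/2\}\le1$ for each fixed $v$.

Sum this over the values of $\psi$, and apply Jensen's inequality conditionally on $\{Y\in Q\}$, an event of probability $p$. Because $M(0)=V(0)=0$,
$$\mathbb E_a\Big[\gamma M(\psi(Y))-\frac{\gamma^2}2V(\psi(Y))\Big]\le p\log\frac{(3B/r)^m}{p}\le2m\,p\,\ell_n.$$
The function $V$ is $\mathcal F_s$-measurable. Thus (3) and Proposition 1 give
$$\mathbb E_aV(\psi(Y))=\mathbb E_aV(\psi(X^*))\le2mn.$$
With $\gamma=rp$, the last term of (4) is at most $m\,rp+2m\ell_n/(rn)$. ∎

The logarithm comes from selection among the values of $\psi$. After averaging over rounds, it survives only in a term proportional to the delay. Appendix A proves the following bound.

**Proposition 3.** *Let $\kappa_n=41m+8(L-1)\ell_n^2/n$. For every piece and every integer $n\ge1$,*
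$$\frac1n\sum_{s=a+L}^{a+L+n-1}\mathrm{Reg}_s(Q)\le9m\,rp+\frac{\kappa_n}{rn}.$$

**A posterior sample shows where to refine.** We want small pieces where $f$ is nearly optimal, but the pieces cannot depend on $f$. We build them from a sample of the posterior at time $a$.

**Lemma 2 (Contraction).** *For all integers $a\ge0$ and $n\ge1$,*
$$\rho_s\le\tfrac18\rho_a+9m\,\varepsilon(n/\ell_n)\qquad\text{for every }s\ge a+L+n-1, \tag{5}$$
$$\frac1n\sum_{s=a+L}^{a+L+n-1}\rho_s\le\tfrac18\rho_a+\kappa_n\,\varepsilon(n). \tag{6}$$

*Proof.* Condition on $\mathcal F_a$. Fix a possible reward function $g$ and an integer $J\ge0$. Let $j(x)$ be the largest $j\in\{0,\dots,J\}$ with $\Delta_g(x)\le144m2^{-j}$. By maximality,
$$2^{-j(x)}\le2^{-J}+\frac{\Delta_g(x)}{72m}.$$
Intersect each set $\{x:j(x)=j\}$ with the cells of $\mathcal P_j$. This partitions $\mathcal X$ into pieces, and at most $N_j(g)$ nonempty pieces have tolerance $2^{-j}$. For any $\kappa>0$,
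$$\sum_{\text{pieces}}\Big(9m\,rp+\frac\kappa{rn}\Big)\le\frac18\int\Delta_g\,d\pi_a+9m2^{-J}+\frac\kappa n\sum_{j=0}^J2^jN_j(g).$$
Apply Proposition 2, with $\kappa=2m\ell_n$, and minimize over $J$:
$$\mathbb E_a\int\Delta_f\,d\pi_s\le\frac18\int\Delta_g\,d\pi_a+9m\,\varepsilon_g(n/\ell_n).$$
The left side does not depend on $g$. Integrate $g$ against the law of $f$ given $\mathcal F_a$, and then take expectations. This proves (5). Proposition 3 gives (6) in the same way, since $\kappa_n\ge9m$. ∎

**Completing the proof of Theorem 1.** Put $s=t-L$ and $k=\lfloor s/(2L)\rfloor$. Define
$$n_i=\lceil s/2^{i+2}\rceil,\qquad s_0=s,\qquad s_{i+1}=s_i-(n_i+L-1).$$
Then $s_k\ge s-s/2-kL\ge0$. Since $n_i\le s$, Lemma 1(1) gives $\varepsilon(n_i/\ell_{n_i})\le2^{i+2}\varepsilon(s/\ell_s)$. Apply (5) with $a=s_{i+1}$ and $n=n_i$ for each $i<k$:
$$\rho_s\le8^{-k}+9m\sum_{i\ge0}8^{-i}2^{i+2}\,\varepsilon(s/\ell_s)=8^{-k}+48m\,\varepsilon(s/\ell_s).\qquad∎$$

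Appendix B derives Theorem 2 from (6).

## 4 Sharpness: a single round can be worse than the average

Theorem 2 suggests that the logarithm in Theorem 1 might be an artifact. The second part of the next result shows that it is not.

**Proposition 4.** *Fix $\beta,d,\Lambda$ and $z\in[0,d/\beta]$. There are constants $c,c'>0$ for which the following hold. In both parts, the prior is supported on functions in $\mathcal H(\beta,\Lambda)$ with near-optimality dimension $z$ and multiplier $c$.*

1. *For all $T\ge L$, there is a prior under which every algorithm has Bayesian regret at least $c'(T^{(z+1)/(z+2)}+L)$.*
2. *If $z>0$ and $n=t-L\ge2$, there is a prior under which TS has $\mathbb E[\Delta_t]\ge c'(\log n/n)^{1/(z+2)}$.*

The first part follows from the standard argument of Auer et al. (2002). In the second, the optimal arm initially looks like many other good arms and receives few measurements. The $n$th reward then reveals a shortlist on which every other arm is inferior. TS moves all its probability to the shortlist before it can tell the members apart. Appendix D proves both parts.

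## 5 Conclusion

### 5.1 Closing thoughts

Sampling from the posterior of the optimal arm is enough to obtain the rates of adaptive discretization, at any level of smoothness and with an additive cost for delay. The guarantees concern Bayesian regret under a correctly specified model and exact posterior sampling. They do not bound regret at each fixed reward function.

### 5.2 Extensions

**Batched experiments.** Theorem 1 remains true if $X_t\sim\pi_{\tau(t)}$ for any deterministic schedule with $t-L\le\tau(t)<t$. This includes synchronous batches of size $L$. Replace $\pi_{u-L}$ by $\pi_{\tau(u)}$ in the proof of Proposition 2, and recall that (5) holds for every sufficiently late $s$. Our proof of Theorem 2 does use a constant lag.

**Dimension zero.** When $z=0$, cumulative regret is $O(\sqrt T+L)$, but the bound for a single round still contains $\sqrt{\log t}$. We do not know whether that factor is needed.

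## Appendix A: Proof of Proposition 3

The claim is immediate if $p<1/n$, so assume $p\ge1/n$. Let $E=\{X^*\in Q\}$. For $s\ge a+L-1$, define
$$\mathcal G_s=\mathcal F_{s+1-L},\qquad p_s=\pi_s(Q),\qquad q_s=\pi_{s+1-L}(Q).$$
Here $\mathcal G_s$ is the information used to draw $X_{s+1}$. We have $\mathcal F_a\subseteq\mathcal G_s\subseteq\mathcal F_s$ and $\mathbb E[p_s\mid\mathcal G_s]=q_s$. Put
$$w_s=\mathbb E[w\mid\mathcal F_s,E],\qquad\mu_s(x)=\mathbb E[f(x)\mid\mathcal F_s,E],\qquad\delta_s(x)=\mu_s(x)-\mathbb E[f(x)\mid\mathcal F_s].$$
On $\{p_s=0\}$, omit the conditioning on $E$. These quantities are $\mathcal F_s$-measurable, so
$$\mathrm{Reg}_s(Q)=\mathbb E_a\big[\mathbf 1_E\,(f-\mu_s)(X^*)\big]+\mathbb E_a\int_Q\delta_s\,d\pi_s. \tag{7}$$
The first term reflects uncertainty about where the optimum lies within $Q$. The second reflects uncertainty about whether it lies in $Q$.

### A.1 Locating the optimum within a piece

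**Lemma 3.** *If $s=a+L-1+i$ with $i\ge1$, the first term of (7) is at most $4m\,rp+2m\sqrt{p/i}$.*

The proof tracks posterior covariances, as in Kalkanlı and Özgür (2020) and Hamidi and Bayati (2023), but uses a different potential. For positive semidefinite $A$ and $G$, let
$$F(A,G)=\operatorname{tr}\big[(G^{1/2}AG^{1/2})^{1/2}\big]=\max\left\{\operatorname{tr}C:\begin{pmatrix}A&C\\C^\top&G\end{pmatrix}\succeq0\right\}. \tag{8}$$
This identity is classical (Olkin and Pukelsheim, 1982). It holds because the feasible matrices are exactly $C=A^{1/2}KG^{1/2}$ with $\|K\|_{\rm op}\le1$. It shows that $F$ is jointly concave, and the first expression shows that $F$ is nondecreasing in $A$.

*Proof.* Define
$$U_s=\mathbf 1_E(w-w_s),\qquad A_s=\mathbb E[U_sU_s^\top\mid\mathcal G_s],\qquad H_s=\int\phi\phi^\top d\pi_{s+1-L},\qquad F_s=F(A_s,H_s).$$
Given $\mathcal G_s$, the second moment matrix of $(U_s,\phi(X^*))$ has diagonal blocks $A_s$ and $H_s$. By Assumption 1 and (8),
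$$\mathbb E_a\big[\mathbf 1_E(f-\mu_s)(X^*)\big]\le2rp+\mathbb E_a[\phi(X^*)^\top U_s]\le2rp+\mathbb E_aF_s. \tag{9}$$

*One more observation.* Condition on $\mathcal F_s$ and $E$. Let $\Sigma$ be the covariance of $w$, and let $\gamma(x)=\operatorname{Cov}(w,f(x))\mathbf 1_Q(x)$. The arm $X_{s+1}$ has law $\pi_{s+1-L}$ and is independent of $\theta$. The error matrix of the posterior mean $w_{s+1}$ is dominated by that of the predictor
$$w_s+\gamma(X_{s+1})\big(R_{s+1}-\mu_s(X_{s+1})\big).$$
By (1), the latter is at most $\Sigma-\int\gamma\gamma^\top d\pi_{s+1-L}$.

On $Q$, write $\gamma=\Sigma\phi+e$. Cauchy–Schwarz gives $ee^\top\preceq r^2\Sigma$, and so $\gamma\gamma^\top\succeq\frac12\Sigma\phi\phi^\top\Sigma-r^2\Sigma$. Consequently $\mathbb E[U_{s+1}U_{s+1}^\top\mid\mathcal F_s]$ is bounded above both by $p_s\Sigma$ and by
$$p_s\Big[(1+r^2q_s)\Sigma-\tfrac12\Sigma H_s\Sigma\Big].$$

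*Averaging over outstanding rewards.* Let $A'=\mathbb E[A_{s+1}\mid\mathcal G_s]$, and suppose $q_s>0$. We have $A_s=\mathbb E[p_s\Sigma\mid\mathcal G_s]$. Expanding
$$\mathbb E\big[p_s(\Sigma-A_s/q_s)H_s(\Sigma-A_s/q_s)\mid\mathcal G_s\big]\succeq0$$
gives $\mathbb E[p_s\Sigma H_s\Sigma\mid\mathcal G_s]\succeq A_sH_sA_s/q_s$. Therefore
$$A'\preceq A_s\qquad\text{and}\qquad A'\preceq(1+r^2q_s)A_s-\frac{A_sH_sA_s}{2q_s}. \tag{10}$$

*The potential decreases.* Let $\sigma_1^2,\dots,\sigma_m^2$ be the eigenvalues of $H_s^{1/2}A_sH_s^{1/2}$, so that $F_s=\sum_l\sigma_l$. The second bound in (10) gives
$$F(A',H_s)\le\sum_l\sigma_l\sqrt{1+r^2q_s-\frac{\sigma_l^2}{2q_s}}\le F_s+\frac{r^2q_sF_s}2-\frac{F_s^3}{4m^2q_s}.$$
Here we used $\sqrt{1+y}\le1+y/2$ and $\sum_l\sigma_l^3\ge F_s^3/m^2$.

Put $W_s=(F_s-2mrq_s)_+$. Use the last display when $F_s\ge2mrq_s$, and the first bound in (10) otherwise. Since $F$ is concave and $\mathbb E[H_{s+1}\mid\mathcal G_s]=H_s$,
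$$\mathbb E[F_{s+1}\mid\mathcal G_s]\le F(A',H_s)\le F_s-\frac{W_s^3}{8m^2q_s}.$$
When $q_s=0$ every term vanishes, with the convention $0/0=0$.

By Cauchy–Schwarz and Jensen, $\mathbb E_a[W_s^3/q_s]\ge(\mathbb E_aW_s^{3/2})^2/p\ge(\mathbb E_aW_s)^3/p$. So $y_s=\mathbb E_aF_s-2mrp$ satisfies
$$y_{s+1}\le y_s-\frac{(y_s)_+^3}{8m^2p}.$$
If $y_{s+1}>0$, then $y_s>0$ and $y_{s+1}^{-2}\ge y_s^{-2}+1/(4m^2p)$. Hence $y_{a+L-1+i}\le2m\sqrt{p/i}$. Substituting in (9) proves the lemma. ∎

### A.2 Deciding whether a piece contains the optimum

In this subsection, sums run over $s=a+L,\dots,a+L+n-1$.

**Lemma 4.**
$$\sum_s\mathbb E_a\int_Q\delta_s\,d\pi_s\le4m\,rpn+5\sqrt{mpn}+4\ell_n\sqrt{m(L-1)p}.$$

*Proof.* Regret is measured under $\pi_s$, while the next observation is drawn under $\pi_{s+1-L}$. Inverse propensities connect the two. Set $\lambda=1/(4B^2n)$ and
$$\Gamma_s=\lambda I+\int\phi\phi^\top d\pi_s,\qquad\tau_s=\operatorname{tr}\big(\Gamma_s\Gamma_{s+1-L}^{-1}\big),\qquad D_s=\int_Q\delta_s^2\,d\pi_{s+1-L}.$$
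Then $\Gamma_s\preceq\tau_s\Gamma_{s+1-L}$. Since $\mathbb E[\Gamma_s\mid\mathcal G_s]=\Gamma_{s+1-L}$, the identity of Proposition 1 takes the form
$$\mathbb E[\tau_s\mid\mathcal G_s]=m. \tag{11}$$

*Step 1: changing the sampling distribution.* Let $v_s=w_s-\mathbb E[w\mid\mathcal F_s]$. We have $\|v_s\|_2\le2B$, and $|\delta_s-\phi^\top v_s|\le2r$ on $Q$. Thus
$$\int_Q\delta_s\,d\pi_s\le2rp_s+\sqrt{p_s}\,\|v_s\|_{\Gamma_s}\le2rp_s+\sqrt{p_s\tau_s}\Big(\sqrt{D_s}+2r\sqrt{q_s}+n^{-1/2}\Big).$$
By (11) and Cauchy–Schwarz, $\mathbb E_a\sqrt{p_s\tau_sq_s}\le\sqrt m\,p$ and $\mathbb E_a\sqrt{p_s\tau_s}\le\sqrt{mp}$. It follows that
$$\sum_s\mathbb E_a\int_Q\delta_s\,d\pi_s\le4m\,rpn+\sqrt{mpn}+\sum_s\mathbb E_a\sqrt{p_s\tau_sD_s}. \tag{12}$$

*Step 2: information about $E$.* On $\{p_s>0\}$, put $\zeta=p_{s+1}/p_s$. Given $\mathcal F_s$, this is the likelihood ratio of the next observation with and without conditioning on $E$. Let $Z=(\delta_s\mathbf 1_Q)(X_{s+1})R_{s+1}$. With all expectations conditional on $\mathcal F_s$, the definition of $\delta_s$ and (1) give
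$$\mathbb E[(\zeta-1)Z]=D_s,\qquad\mathbb E[Z^2]\le D_s,\qquad\mathbb E[\zeta Z^2]\le D_s.$$
Factor $\zeta-1=(\sqrt\zeta-1)(\sqrt\zeta+1)$ and apply Cauchy–Schwarz. This yields
$$D_s\le4\,\mathbb E(\sqrt\zeta-1)^2=8\big(1-\mathbb E\sqrt\zeta\big)\le4\,\mathbb E[\zeta\log\zeta].$$
The last step uses $\zeta\log\zeta\ge2\zeta-2\sqrt\zeta$ and $\mathbb E\zeta=1$. Multiplying by $\sqrt{p_s}$ or by $p_s$,
$$\sqrt{p_s}\,D_s\le8\big(\sqrt{p_s}-\mathbb E[\sqrt{p_{s+1}}\mid\mathcal F_s]\big),\qquad p_sD_s\le4\big(\mathbb E[p_{s+1}\log p_{s+1}\mid\mathcal F_s]-p_s\log p_s\big).$$
Both inequalities also hold when $p_s=0$. Telescoping and Jensen's inequality give
$$\sum_s\mathbb E_a[\sqrt{p_s}\,D_s]\le8\sqrt p,\qquad\sum_s\mathbb E_a[p_sD_s]\le4p\log(1/p)\le4p\ell_n. \tag{13}$$

*Step 3: large inverse propensities are rare.* For $y>0$ we have $y-1-\log y\ge(y/2-1)_+$. Apply this to the eigenvalues of $\Gamma_s\Gamma_{s+1-L}^{-1}$ and use (11):
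$$\mathbb E_a(\tau_s-2m)_+\le2\,\mathbb E_a\big[\log\det\Gamma_{s+1-L}-\log\det\Gamma_s\big].$$
Every log-determinant lies in $[m\log\lambda,\ m\log(1+\lambda)]$. The sum telescopes with lag $L-1$, so
$$\sum_s\mathbb E_a(\tau_s-2m)_+\le2(L-1)m\log(1+1/\lambda)\le4(L-1)m\ell_n. \tag{14}$$

*Step 4: combining the bounds.* Use $\sqrt{\tau_s}\le\sqrt{2m}+\sqrt{(\tau_s-2m)_+}$ and $\mathbb E_a\sqrt{p_s}\le\sqrt p$. Cauchy–Schwarz with (13) and (14) gives
$$\sum_s\mathbb E_a\sqrt{p_s\tau_sD_s}\le\sqrt{2m}\,\sqrt{n\sqrt p}\,\sqrt{8\sqrt p}+\sqrt{4(L-1)m\ell_n}\,\sqrt{4p\ell_n}.$$
The right side equals $4\sqrt{mpn}+4\ell_n\sqrt{m(L-1)p}$. Substitute it in (12). ∎

### A.3 Completing the proof

Sum Lemma 3 over $i=1,\dots,n$ and add Lemma 4:
$$\sum_s\mathrm{Reg}_s(Q)\le8m\,rpn+9m\sqrt{pn}+4\ell_n\sqrt{m(L-1)p}.$$
The inequality of arithmetic and geometric means gives
$$9m\sqrt{pn}\le\frac{m\,rpn}2+\frac{81m}{2r},\qquad4\ell_n\sqrt{m(L-1)p}\le\frac{m\,rpn}2+\frac{8(L-1)\ell_n^2}{rn}.$$
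Dividing by $n$ proves Proposition 3. ∎

## Appendix B: Proof of Theorem 2

The claim is trivial if $T<4L$. Otherwise put $n_i=2^iL$ and $S_i=\sum_{s=n_i}^{2n_i-1}\rho_s$, and let $I$ be the largest index with $n_I\le T$.

Fix $i\in\{2,\dots,I\}$. Some integer $a\in[n_i/2,\,3n_i/4)$ satisfies $\rho_a\le4S_{i-1}/n_i$. Take $n=3n_i/2$. Since $L\le n_i/4$, the window in (6) contains $[n_i,2n_i)$. Therefore
$$S_i\le\tfrac34S_{i-1}+b_i,\qquad b_i=\big(41mn+8(L-1)\ell_n^2\big)\,\varepsilon(n_i).$$
There are $n_i/2$ integers $t\in(n_i/2,n_i]$, and their reciprocals sum to at least $1/2$. Each satisfies $\varepsilon(n_i)\le\varepsilon(t)$ and $\ell_n\le\log(9Bt)$. Hence
$$b_i\le\sum_{n_i/2<t\le n_i}\left(123m+\frac{16(L-1)\log^2(9Bt)}t\right)\varepsilon(t).$$
Summing the recursion gives $\sum_{i=2}^IS_i\le3S_1+4\sum_{i=2}^Ib_i$, where $S_1\le2L$.

The rounds with $t-L<4L$ contribute at most $5L$. For every other round $t\le T$, the term $\rho_{t-L}$ appears in one of $S_2,\dots,S_I$. Adding these contributions proves the theorem. ∎

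## Appendix C: Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Part 1 holds for each fixed $J$ in (2), and hence for the minimum.

For part 2, if $1\le n<c$, the choice $J=0$ gives $\varepsilon_f(n)\le2$. If $n\ge c$, choose $J$ with $2^J\le(n/c)^{1/(z+2)}<2^{J+1}$. Each of the two terms in (2) is then at most $2(c/n)^{1/(z+2)}$.

For part 3, use the same $J$ in every round and the bound $\sum_{t\le T}1/t\le1+\log T$. ∎

*Proof of Corollary 1.* Use the partitions of Example 2 and put $r=144m2^{-j}$. If $r\le1$, a cube of side $r^{1/\beta}$ meets the closures of a bounded number of cells of $\mathcal P_j$. If $r>1$, then $|\mathcal P_j|$ is itself bounded. So $N_j(f)\le Cc2^{zj}$, and Lemma 1(2) applies.

We also have $N_j(f)\le|\mathcal P_j|\le C2^{jd/\beta}$. Hence $\sum_t\varepsilon(t)\log^2(9Bt)/t$ is bounded by a constant depending only on $(\beta,d,\Lambda)$. Both claims now follow from Theorems 1 and 2. In Theorem 1, the case $(t-L)/\ell_{t-L}<1$ occurs only for bounded $t$ when $t\ge2L$, and there we use $\Delta_t\le1$. ∎

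## Appendix D: Proof of Proposition 4

**A family of reward functions.** For $h\in(0,1/2]$, put $g=\max\{2,\lfloor h^{-\beta z/d}\rfloor\}$ and $k=g^d$. Then
$$gh\le1,\qquad2^{-d}h^{-\beta z}\le k\le2^dh^{-\beta z}.$$
Split $[0,gh]^d$ into $k$ cubes of side $h$, with centers $x^{(1)},\dots,x^{(k)}$. Fix a smooth $\chi_0:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$ with $\chi_0(0)=1$. Let $\chi(u)=\chi_0(u)(1-d^{-1}\sum_l|u_l|^\beta)$. For $y\in[1,3]^k$, define
$$f_y(x)=\frac12-\gamma\sum_{l=1}^d(x_l-gh)_+^\beta+\epsilon\sum_{i=1}^ky_i\,\chi\Big(\frac{x-x^{(i)}}h\Big),\qquad\epsilon=\gamma h^\beta.$$
The bumps have disjoint supports. For a small constant $\gamma=\gamma(\beta,d,\Lambda)\le1$, every $f_y$ belongs to $\mathcal H(\beta,\Lambda)$ and takes values in $[3/8,5/8]$. Also,
$$\epsilon^2/k\le2^dh^{\beta(z+2)}. \tag{15}$$

The gap $\Delta_{f_y}(x)$ is at least a constant times the $\beta$th power of the distance from $x$ to the nearest center. So $\{\Delta_{f_y}\le r\}$ lies within distance $Cr^{1/\beta}$ of the centers. Count the cubes of side $r^{1/\beta}$ needed to cover it.

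- If $r<h^\beta$, then $O(k)=O(r^{-z})$ cubes suffice.
- If $r\ge h^\beta$, then $O(1+k(h^\beta/r)^{d/\beta})$ cubes suffice. This is $O(r^{-z})$ because $z\le d/\beta$.

Thus every $f_y$ has near-optimality dimension $z$, with a multiplier that does not depend on $h$.

**Part 1.** Use Bernoulli rewards and $y=\mathbf 1+e_I$, with $I$ uniform on $\{1,\dots,k\}$. Every play outside cube $I$ costs at least $\epsilon$.

Let $T_i$ count the plays in cube $i$. Let $P_i$ be the law of the data when $I=i$, and let $P_0$ be the law when $y=\mathbf 1$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le5\epsilon^2\,\mathbb E_{P_0}[T_i]$. By the inequalities of Pinsker and Jensen,
$$\frac1k\sum_i\mathbb E_{P_i}[T_i]\le\frac Tk+T\sqrt{\frac{5\epsilon^2T}{2k}}.$$
Take $h=c_1T^{-1/(\beta(z+2))}$ with $c_1$ small. By (15), the right side is at most $3T/4$. The regret is then at least $\epsilon T/4$, which has order $T^{(z+1)/(z+2)}$.

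Alternatively, take $h=1/2$. The first $L$ plays are independent of $I$, so they cost at least $\epsilon L/2$. One of these two priors gives the stated bound.

**Part 2.** Take $h=c_1(\log n/n)^{1/(\beta(z+2))}$. Since $z>0$, a small enough $c_1$ ensures
$$k\ge32\qquad\text{and}\qquad\log k\ge\frac{z}{2(z+2)}\log n. \tag{16}$$
Draw a uniformly random set $S\subset\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$, and draw $I$ uniformly from $S$. Set $y_i=1$ for $i\in S\setminus\{I\}$ and $y_i=2$ otherwise. Designate $X^*=x^{(I)}$. TS then plays only centers.

*The rewards.* We use the secret sharing scheme of Shamir (1979). Fix a prime $q>\max\{2^k,8n^2\}$. The parameter includes a polynomial $P$ over $\mathbb F_q$ of degree at most $n-1$. Its constant term encodes $S$, and its other coefficients are independent and uniform.

Each round generates a *share* $(U,P(U))$, with $U$ uniform on $\mathbb F_q\setminus\{0\}$. Encode the share injectively as a number $V\in(0,1/4)$. The reward of arm $x$ is
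$$R=\tfrac12Y+\tfrac14\pm V,\qquad Y\sim\mathrm{Bernoulli}\big(2f_y(x)-\tfrac12\big),$$
with an independent fair sign. Then $R\in[0,1]$ has mean $f_y(x)$ and determines both $Y$ and the share.

*Before the shortlist is revealed.* The first $n-1$ shares are independent of $(S,I)$, and $y$ depends only on $S\setminus\{I\}$. So $(X_1,\dots,X_n)$ is independent of $I$ given $S\setminus\{I\}$. Under that conditioning, $I$ is uniform on at least $k/2$ indices. Therefore $x^{(I)}$ is played at most $2n/k$ times in expectation during the first $n$ rounds.

Given $(S,I)$, compare the data with the data obtained by running the same decision rule, with the same shares, after lowering $y_I$ to 1. Given $S$, the latter law does not depend on $I$. Each play of $x^{(I)}$ contributes at most $22\epsilon^2$ to the relative entropy. So the mutual information between $I$ and $\mathcal F_n$ given $S$ is at most $44n\epsilon^2/k$. Fano's inequality gives
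$$\mathbb P(X_t=x^{(I)})\le\frac{44n\epsilon^2/k+\log2}{\log\lfloor k/2\rfloor}\le\frac12,$$
where the last step holds for small $c_1$ by (15) and (16).

*After the shortlist is revealed.* With probability at least $7/8$, the first $n$ evaluation points are distinct. On that event $\mathcal F_n$ determines $S$, so $X_t\in\{x^{(i)}:i\in S\}$. Thus TS plays a center indexed by $S\setminus\{I\}$ with probability at least $3/8$, and
$$\mathbb E[\Delta_t]\ge\frac{3\epsilon}8=\frac{3\gamma c_1^\beta}{8}\Big(\frac{\log n}n\Big)^{\frac1{z+2}}.$$

Ties among maximizers are not essential. Raising $y_I$ to $2+\eta$ makes $X^*$ the unique maximizer. The possible parameters and histories form a finite set that does not depend on $\eta$, so $\mathbb E[\Delta_t]$ is continuous at $\eta=0$. The bound therefore persists, with a smaller constant, for small $\eta>0$. ∎
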